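# Provable Hardness of Nearly Noiseless Sparse Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a random low-rank tensor can be hard to decompose even when it carries almost no noise. Consider an order-$p$ tensor of dimension $d$ with independent $s$-sparse random components, and let $K_*=\max\{(d/s)^p,d^{p/2}\}$. Under the hypergraphic planted clique conjecture for circuits, no polynomial-time method finds even one component at rank $K_*d^{\epsilon}$, with geometrically decaying weights and noise level $2^{-d^{\Omega(1)}}$. For $p=3$ this threshold is optimal for recovering a dominant component, while exhaustive search succeeds up to rank $d^{3-\epsilon}/s$. For dense components, we thus obtain reduction-based hardness at the rank $d^{p/2}$, where the previous evidence came from low-degree polynomials. The proof rests on an exchange principle: efficient procedures see weak components only through a few power sums of their weights, so their energy can be traded for Gaussian noise without being noticed. The weights must occupy every scale down to the detection threshold of the noise. This condition cannot be dropped in general, and the case of equal weights remains open.

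## 1 Introduction

Tensor decomposition is a standard way to find latent structure in multiway data, and sparse factors keep it useful in high dimensions. Sun, Lu, Liu and Cheng (2017) analyzed a truncated power method for third-order tensors of dimension $d$ with $K$ components, each $s$-sparse. Their bound has two terms: a *sample error* caused by the noise, and a *model error* caused by the other components. Their local guarantee requires $K=o(s^{3/2})$, and their global guarantee is stated for $K=O(s)$. This raises the question of how much error of each kind any efficient method can overcome.

For the sample error the answer is known. In an order-$p$ tensor with Gaussian noise of level $\sigma$, a single component of weight $w$ can be found efficiently once $w/\sigma$ exceeds, up to logarithms,

$$\lambda_*:=\min\{s,\sqrt d\}^{p/2}.$$

Reductions from hypergraphic planted clique show that this exponent is optimal (Luo and Zhang, 2022).

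For the model error there is a natural guess. A sum of $K$ random unit components has entries of variance $K/d^p$. If it acted like Gaussian noise, decomposition would become hard at

$$K_*:=d^p/\lambda_*^2=\max\{(d/s)^p,\ d^{p/2}\}.$$

However, the sum is far from Gaussian. It has only $O(Ks)$ real parameters, and in the dense case a polynomial of degree four distinguishes it from Gaussian noise up to rank $d^p$ (Wein, 2023). A reduction from planted clique must therefore remove the noise of its input while keeping the hardness that this noise provides.

We give such a reduction. As an example, fix a small $\epsilon>0$, put $M=\lceil K_*d^\epsilon\rceil$ and $L=\lceil d^\epsilon\rceil$, and observe

$$\widehat{\mathcal T}=\sum_{k=1}^{M(L+1)}2^{-(k-1)/M}\,\mathcal X_k+2^{-L}\mathcal G, \tag{1.1}$$

where the $\mathcal X_k$ are random sparse rank-one tensors and $\mathcal G$ is standard Gaussian. Under the conjecture, $\widehat{\mathcal T}$ is computationally indistinguishable from a tensor of the same kind whose noise level is above $1/\lambda_*$. Consequently, no efficient method finds any of its components. In this sense, model error becomes sample error for an efficient observer.

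The proof is a bootstrap. The true noise hides the weakest components. While they are hidden, we change their weights and add Gaussian noise in a way that preserves all low-order moments, and we show that no efficient test notices. If there are more than $K_*$ of them, the added noise hides the components at the next larger scale. Repeating this step carries the noise from the bottom of the weight sequence to the top.

### 1.1 Comparison with Related Work

Dense random third-order tensors can be decomposed in polynomial time up to rank about $d^{3/2}$ (Ma, Shi and Steurer, 2016, following Ge and Ma, 2015). Jha, Mazzali and Xu (2026) pass this rank in subexponential time, with a tradeoff that they first predict from the Gaussian heuristic above. The closest lower bound is that of Wein (2023), who proves that low-degree polynomials fail above $d^{p/2}$ and asks for evidence based on a reduction. His result covers nearly equal weights and needs no conjecture. Ours needs a conjecture and decaying weights, but it covers all efficient algorithms and sparse components. It also gives the exponent of the subexponential tradeoff from the corresponding conjecture for one component.

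For a single noisy component, algorithms and lower bounds appear in Zhang and Xia (2018), Brennan and Bresler (2020), Choo and d'Orsi (2021), Luo and Zhang (2022), and Bresler and Harbuzova (2026). One can always add components to such a hard instance, but the original noise then remains. We are not aware of an earlier reduction to random tensor decomposition in which the noise is negligible next to the components sought.

Our amplification step, Lemma S.1.2, adapts to Gaussian noise the method of Nagda and Raghavendra (2025), which builds on Hirahara and Shimizu (2024). The idea of removing the low-degree part of a test and then applying a noise operator is theirs. The passage from a hypergraph to one noisy component uses devices from Ma and Wu (2015) and Brennan and Bresler (2020). Replacing summands one block at a time is Lindeberg's method. The new ingredients are the exchange of weights for noise and its iteration across scales.

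### 1.2 Notation

We identify tensors with vectors in $\mathbb R^N$, where $N=d^p$, and write $\circ$ for the outer product. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or tensor and the spectral norm of a matrix. Moment tensors $\mathbb E\mathcal Z^{\otimes j}$ always carry the Euclidean norm. The standard Gaussian measure is $\gamma$, the norm of $L^2(\gamma)$ is $\|\cdot\|_2$, and $\mathcal G,\mathcal G',\mathcal G''$ are independent draws from $\gamma$. The total variation norm of a signed measure is $\|\cdot\|_1$. Constants do not depend on $d$, and inequalities are asserted for large $d$. An event holds *with overwhelming probability* if it fails with probability $d^{-\omega(1)}$.

### 1.3 Paper Organization

Section 2 describes the model and the exchange procedure. Section 3 states the lower bounds and shows in what sense they are sharp. Section 4 discusses what remains open. All proofs are in the supplementary materials.

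## 2 Exchanging Components for Noise

### 2.1 Preliminary

Fix $p\ge2$ and $\beta\in(0,1]$, and let $s=\lceil d^\beta\rceil$. For deterministic weights $\mathbf w\in[0,\infty)^K$, with $K\le d^{O(1)}$, and a noise level $\sigma>0$, we observe

$$\widehat{\mathcal T}(\mathbf w,\sigma)=\sum_{k=1}^K w_k\mathcal X_k+\sigma\mathcal G. \tag{2.1}$$

The $\mathcal X_k$ are independent copies of $\mathcal X=\mathbf a^{(1)}\circ\cdots\circ\mathbf a^{(p)}$. Let $\xi,\xi_1,\xi_2,\dots$ be independent draws from a fixed symmetric sub-Gaussian law of variance one. The factors $\mathbf a^{(i)}$ are independent copies of a vector $\mathbf a$ of one of three types.

- **Fixed sparsity** ($\beta<1/2$). The support of $\mathbf a$ is a uniform set of size $s$, and the entries on it are independent copies of $\xi/\sqrt s$.
- **Poisson sparsity** (any $\beta$). Here $\mathbf a=s^{-1/2}\sum_{t\le n}\xi_t\mathbf e_{i_t}$, where $n\sim\mathrm{Poisson}(s)$ and the indices $i_t$ are independent and uniform.
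- **Dense** ($\beta=1$). Here $\mathbf a\sim N(0,\mathbf I/d)$.

In each case $\mathbb E\mathcal X=0$ and $\mathbb E\mathcal X\mathcal X^\top=\mathbf I/N$. With overwhelming probability, $\|\mathbf a\|=1+o(1)$ and $\|\mathbf a\|_0\le2s$.

### 2.2 Model of Computation

Since the noise may be exponentially small, we must say how real numbers are read. A *test of size $S$* is a random Boolean circuit with at most $S$ gates. On input $y\in\mathbb R^N$, each input gate reads a binary digit $\lfloor\alpha(y)\rfloor\bmod2$, where $\alpha$ is an arbitrary real affine function. We identify a test with its acceptance probability $f:\mathbb R^N\to[0,1]$. An *estimator* is such a circuit whose outputs encode, in fixed point, a vector $\widehat{\mathcal X}$ with $\|\widehat{\mathcal X}\|\le1$.

Polynomial size covers every randomized polynomial-time algorithm that receives polynomially many digits of each entry. The algorithm may know $\mathbf w$ and $\sigma$.

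### 2.3 Algorithm

Our procedure uses the following fact, which is Lemma S.4.1. For each $m\ge3$ there is $c_m>0$ such that any numbers $x_i\in[4^{1-i}/2,\,4^{1-i}]$, $1\le i\le m$, can be replaced by numbers $x_i'\in[0,2]$ with

$$\sum_i x_i'^{\,2}=\sum_i x_i^2-c_m,\qquad \sum_i x_i'^{\,j}=\sum_i x_i^j\quad(3\le j\le m). \tag{2.2}$$

Given $\theta>0$, put $\theta_\ell=2^{-\ell}\theta$. *Rung $\ell$* is the set of indices whose original weight lies in $(\theta_\ell/2,\theta_\ell]$.

**Algorithm 1** Weight Exchange

1. **Input:** $(\mathbf w,\sigma)$ with at least $M$ indices in each of the rungs $0,\dots,L$; an integer $m$; a protected index $k_0$.
2. **For** $\ell=L-2m,\dots,1,0$, perform Steps 3–5 a total of $\lfloor(M-1)/m\rfloor$ times.
3. For each $i\le m$, choose an unused index $k_i\ne k_0$ in rung $\ell+2(i-1)$.
4. Apply (2.2) to $x_i=w_{k_i}/\theta_\ell$, and replace $w_{k_i}$ by $\theta_\ell x_i'$.
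5. Increase $\sigma^2$ by $c_m\theta_\ell^2/N$.
6. **Output:** the final pair $(\mathbf w',\sigma')$.

Each rung serves at most $m$ values of $\ell$, so unused indices are always available. Each pass through Steps 3–5 preserves the first $m$ moments of (2.1).

## 3 Theoretical Analysis

We need one hardness assumption and one condition on the weights.

**Assumption 3.1 (Hypergraphic planted clique).** Fix $\epsilon>0$ and a sequence $k_n\le n^{1/2-\epsilon}$. Consider testing a uniformly random $p$-uniform hypergraph on $n$ vertices against one with a clique planted on $k_n$ uniformly random vertices. For every family of polynomial-size Boolean circuits, the sum of the two error probabilities has a positive limit inferior.

**Assumption 3.2 (Ladder at level $\lambda$).** For a constant $\epsilon>0$, there are $\theta>0$ and integers $M$ and $L\ge\log d$ such that each of the rungs $0,\dots,L$ contains at least $M$ indices, and

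$$M\ge d^{\epsilon}N/\lambda^2,\qquad \theta_L\le d^{-\epsilon}\lambda\sigma. \tag{3.1}$$

**Remark 3.3.** Assumption 3.1 is the circuit version of the conjecture used by Zhang and Xia (2018) and Luo and Zhang (2022). Assumption 3.2 holds at level $\lambda_*$ for (1.1), and it survives the addition of any other weights. In particular, all but a vanishing fraction of the weights may equal one. It also holds with high probability for $K=\lceil K_*d^{2\epsilon}\rceil$ independent $\mathrm{Beta}(\epsilon/(2C),1)$ weights and $\sigma=d^{-C}$, for small $\epsilon$ and any constant $C\ge1$.

### 3.1 Polynomial-Time Lower Bound

**Theorem 3.4 (Hardness of decomposition).** Suppose that Assumption 3.1 holds, and that model (2.1) satisfies Assumption 3.2 at level $\lambda=\lambda_*$.

(i) For every constant $A$, there are a constant $c>0$, weights $\mathbf w'$ and a noise level $\sigma'\ge c\,\theta\sqrt{M/N}$ such that every polynomial-size test $f$ satisfies
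$$\big|\mathbb Ef(\widehat{\mathcal T}(\mathbf w,\sigma))-\mathbb Ef(\widehat{\mathcal T}(\mathbf w',\sigma'))\big|\le d^{-A}.$$

(ii) Suppose also that $\max_kw_k\le d^{\epsilon/4}\theta$. For every constant $\delta>0$, every polynomial-size estimator applied to $\widehat{\mathcal T}(\mathbf w,\sigma)$ satisfies, with overwhelming probability,
$$\max_{k\le K}|\langle\widehat{\mathcal X},\mathcal X_k\rangle|\le d^{\delta}/\lambda .$$

The proof is in Section S.1. Part (ii) rules out any output that has nonvanishing correlation with any component. It therefore also rules out an efficient initialization for a local method. Part (i) shows that even the noise level cannot be estimated: in (1.1), an efficient procedure cannot tell $2^{-L}$ from a level above $1/\lambda_*$.

**Remark 3.5.** Rounding can take the place of the noise. Suppose that each entry $t$ of the noiseless tensor is reported as $2^{-B}\lfloor2^Bt+u\rfloor$, with independent uniform $u\in[0,1]$ and $B\ge\log^2d$. Adding noise of level $\sigma=2^{-2B}$ changes the report with probability at most $N2^{-B}$. Hence part (ii) applies to the rounded tensor whenever (3.1) holds for this $\sigma$.

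### 3.2 Reduction from Rank One

The same argument works for other component laws and other time bounds. Let $S=S(d)\ge d$, and call a test or estimator *efficient* if it has size $S^{O(1)}$. We say that *detection of $\mathcal X$ is hard at level $\lambda$* if there is a constant $A_0$ such that every sequence of efficient tests with $\mathbb Ef(\mathcal G)\le d^{-A_0}$ has $\limsup\mathbb Ef(\mathcal G+\lambda\mathcal X)<1$. We call $\mathcal X$ *transitive* if it is uniform on the orbit of a unit vector under a compact group of orthogonal matrices.

**Theorem 3.6 (General reduction).** Let $1\le\lambda\le N\le d^{O(1)}$. Let $\mathcal X\in\mathbb R^N$ be any transitive random vector with mean zero and covariance $\mathbf I/N$, and suppose that its detection is hard at level $\lambda$. If model (2.1), formed with this $\mathcal X$, satisfies Assumption 3.2 at level $\lambda$, then both conclusions of Theorem 3.4 hold for all efficient tests and estimators.

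**Remark 3.7.** The theorem covers symmetric tensors. Take $\mathbf v$ uniform on $\{\pm1\}^d$, and let $\mathcal X$ be the normalized list of distinct nonconstant monomials among the entries of $\mathbf v^{\otimes p}$. Let $p\ge3$ and $t=d^\zeta$, with $0<\zeta<1$. Low-degree calculations suggest that, for $S=e^t$, detection is hard at level $d^{p/4-\delta}t^{-(p-2)/4}$ for every $\delta>0$ (Kunisky, Wein and Bandeira, 2022). If so, circuits of size $e^{O(t)}$ find no component at rank $d^{p/2+\epsilon}t^{p/2-1}$, with geometric weights as in (1.1). Up to the factor $d^\epsilon$ and logarithms, this is the tradeoff that Jha, Mazzali and Xu (2026) attain for $p=3,4$ with equal weights.

### 3.3 Sharpness

We now examine the two conditions in (3.1). The next result adapts known techniques to our model. Its spectral part follows Ge and Ma (2015).

**Proposition 3.8 (Upper bounds).** Consider model (2.1) with $p=3$ and $\sigma\le d^{-3}$. Let $w_1=1$ and $w_k\le d^{-\epsilon}$ for $k\ge2$, where $\epsilon\in(0,1)$ is constant. Put $R=\sum_{k\ge2}w_k^2$.

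(a) If $R\le d^{-\epsilon}K_*$, a polynomial-time estimator achieves $|\langle\widehat{\mathcal X},\mathcal X_1\rangle|\to1$ in probability.

(b) If $R\le d^{3-\epsilon}/s$, the same holds for the maximizer of $\langle\widehat{\mathcal T},\mathbf u\circ\mathbf v\circ\mathbf z\rangle$ over $2s$-sparse unit vectors.

Since $R\le K$, a dominant component is easy to find whenever $K\le d^{-\epsilon}K_*$, however the other weights decay. In the other direction, multiply (1.1) by $d^{-\epsilon/4}$ and add a component of weight one. By Theorem 3.4, this dominant component is hard to find at rank $O(K_*d^{2\epsilon})$. For small $\epsilon$, part (b) shows that exhaustive search finds it. Thus the exponent of $K_*$ is exact, and the obstruction is computational.

**Remark 3.9.** The second condition in (3.1) is also sharp. Take fixed sparsity with $\xi=\pm1$, so that $\lambda_*=s^{p/2}$. Let $w_1=1+2^{-L}/3$, and let the other weights take the values $1,1/2,\dots,2^{-L}$ with arbitrary multiplicities. Entrywise modulo one,
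$$2^L\lambda_*\widehat{\mathcal T}=\tfrac13\operatorname{sign}(\mathcal X_1)+2^L\lambda_*\sigma\,\mathcal G .$$
If the ladder stops at $2^{-L}\ge d^{\epsilon}\lambda_*\sigma$, rounding reveals $\mathcal X_1$ exactly. This is a variant of an observation of Hajek recorded in Wein (2023, Remark 1.3).

## 4 Discussion

We have shown that interference among random components obstructs efficient algorithms as much as Gaussian noise of the same energy, provided that the weights fill every scale down to the detection threshold of the true noise. Two questions remain. First, our reduction is nonuniform, which is why Assumption 3.1 is stated for circuits. Second, we do not prove hardness for noiseless tensors with equal weights. The bootstrap needs components weak enough for the true noise to hide, and Remark 3.9 shows that an argument without them must use further properties of the weights or the factors.

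# Supplementary Materials

Section S.1 derives the two theorems from four lemmas, which are proved in Section S.2. Section S.3 proves Proposition 3.8, and Section S.4 collects auxiliary results.

## S.1 Proof of Main Results

We prove Theorems 3.4 and 3.6 together, taking $S=d$ for the former. For a finite signed measure $\mu$ on $\mathbb R^N$ and a constant $C$, let
$$\|\mu\|_{(C)}=\sup\Big\{\Big|\int f\,d\mu\Big|: f\text{ is a test of size }S^C\Big\}.$$
Composing a test with a random affine map does not change its size. Hence such a map does not increase this seminorm, and

$$\|\mu\|_{(C)}\le\|\mu\|_1,\qquad\|\mu*\pi\|_{(C)}\le\|\mu\|_{(C)}\|\pi\|_1. \tag{S.1}$$

We also use Hermite expansions (Janson, 1997). Define $h_j$ by $\exp(t\langle x,y\rangle-t^2\|x\|^2/2)=\sum_jt^jh_j(x,y)$. The function $h_j(x,\cdot)$ lies in the $j$-th Hermite space, and its inner product with $h_j(x',\cdot)$ is $\langle x,x'\rangle^j/j!$. For a random vector $\mathcal Z$ with finite moments, independent of $\mathcal G$, put

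$$\psi_j[\mathcal Z]=\mathbb Eh_j(\mathcal Z,\cdot),\quad\nu_j[\mathcal Z]=\psi_j[\mathcal Z]\,\gamma,\quad P[\mathcal Z]=\operatorname{Law}(\mathcal G+\mathcal Z),\quad P_m[\mathcal Z]=\sum_{j\le m}\nu_j[\mathcal Z].$$

The generating function gives the norm and the Fourier transform of each term:

$$\|\nu_j[\mathcal Z]\|_1\le\|\psi_j[\mathcal Z]\|_2=\frac{\|\mathbb E\mathcal Z^{\otimes j}\|}{\sqrt{j!}},\qquad \widehat{\nu_j[\mathcal Z]}(u)=e^{-\|u\|^2/2}\,\frac{\mathbb E(\mathrm i\langle u,\mathcal Z\rangle)^j}{j!}. \tag{S.2}$$

Let $f^{\le m}$ be the projection of $f$ onto polynomials of degree at most $m$ in $L^2(\gamma)$, and let $f^{>m}=f-f^{\le m}$. Then $\int f\,dP_m[\mathcal Z]=\mathbb Ef^{\le m}(\mathcal G+\mathcal Z)$.

**Definition S.1.1.** The vector $\mathcal X$ is *$\lambda$-hidden* if the following hold.

(H1) For each fixed $j$, we have $\lambda^j\|\mathbb E\mathcal X^{\otimes j}\|\le d^{o(1)}$.

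(H2) For all constants $\delta,A>0$ there is $m_0$ such that, for all constants $m\ge m_0$ and $C$,
$$\sup_{0\le w\le d^{-\delta}\lambda}\big\|P[w\mathcal X]-P_m[w\mathcal X]\big\|_{(C)}\le d^{-A}.$$

This property passes to smaller $\lambda$. If it holds at $d^{-\delta}\lambda$ for every $\delta>0$, then it holds at $\lambda$.

**Step 1:** We show that $\mathcal X$ is $\lambda$-hidden under the hypotheses of either theorem. This is the content of the next two lemmas.

**Lemma S.1.2 (Amplification).** Let $1\le\lambda\le N\le d^{O(1)}$. If $\mathcal X$ is transitive and its detection is hard at level $\lambda$, then $\mathcal X$ is $\lambda$-hidden.

**Lemma S.1.3 (From cliques to components).** Under Assumption 3.1, each component law of Section 2.1 is $\lambda_*$-hidden for $S=d$.

From now on we use only that $\mathcal X$ is $\lambda$-hidden, with mean zero and covariance $\mathbf I/N$. Condition (H1) with $j=2$ gives

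$$\lambda\le N^{1/4}d^{o(1)}. \tag{S.3}$$

In particular, $M\to\infty$.

**Step 2:** We prove part (i). The following lemma controls one pass of Algorithm 1.

**Lemma S.1.4 (Exchange).** For all constants $\delta,A>0$ there is $m\ge3$ with the following property. Let $v_i,v_i'\in[0,d^{-\delta}\lambda\sigma]$ for $i\le m$, and let $\tau\ge0$. Suppose that
$$\sum_iv_i^2=\sum_iv_i'^{\,2}+N\tau^2,\qquad\sum_iv_i^j=\sum_iv_i'^{\,j}\quad(3\le j\le m).$$
Then for every constant $C$, uniformly in $\sigma,\tau$ and the weights,
$$\Big\|\operatorname{Law}\Big(\sigma\mathcal G+\sum_iv_i\mathcal X_i\Big)-\operatorname{Law}\Big(\sqrt{\sigma^2+\tau^2}\,\mathcal G+\sum_iv_i'\mathcal X_i\Big)\Big\|_{(C)}\le d^{-A}.$$

Let $K\le d^{C_0}$. Take $m$ from the lemma with $\delta=\epsilon/3$ and with $A+C_0$ in place of $A$, and run Algorithm 1 with any $k_0$. At stage $\ell$, the old and new weights are at most $2\theta_\ell$. The lemma therefore applies as long as the current noise level $\tilde\sigma$ satisfies

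$$2\theta_\ell\le d^{-\epsilon/3}\lambda\tilde\sigma. \tag{S.4}$$

At the first stage, (3.1) gives $2\theta_{L-2m}\le2\cdot4^md^{-\epsilon}\lambda\sigma$, so (S.4) holds. The noise level never decreases. At the end of stage $\ell$, for a constant $c>0$ depending only on $m$,

$$\tilde\sigma^2\ge\Big\lfloor\frac{M-1}m\Big\rfloor\frac{c_m\theta_\ell^2}N\ge\frac{c^2M\theta_\ell^2}N\ge\frac{c^2d^\epsilon\theta_\ell^2}{\lambda^2}. \tag{S.5}$$

Hence $2\theta_{\ell-1}=4\theta_\ell\le(4/c)d^{-\epsilon/2}\lambda\tilde\sigma$, which gives (S.4) at the next stage.

In each pass, the components that are not chosen form an independent summand. By (S.1), the pass changes the law of the whole tensor by at most $d^{-A-C_0}$ in $\|\cdot\|_{(C)}$. There are at most $K$ passes, so the total change is at most $d^{-A}$. Taking $\ell=0$ in (S.5) proves part (i). The same bound holds if the protected component is deleted from both tensors.

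**Step 3:** We prove part (ii) by applying the next lemma to the added noise.

**Lemma S.1.5 (No recovery of one component).** Fix $\delta,A,C>0$. Uniformly over $0\le w\le d^{-\delta}\lambda$ and estimators of size $S^C$,
$$\mathbb P\big(|\langle\widehat{\mathcal X}(\mathcal G+w\mathcal X),\mathcal X\rangle|>d^{2\delta}/\lambda\big)\le d^{-A}.$$

Fix $k$ and $A$, put $\delta'=\min\{\delta/2,\epsilon/5\}$, and apply Step 2 with $k_0=k$. Condition on $\mathcal X_k=x$. The event $|\langle\widehat{\mathcal X},x\rangle|>d^{2\delta'}/\lambda$ is determined by two linear threshold functions of the output bits of the estimator. By Lemma S.4.2, it is an efficient test of $\widehat{\mathcal T}-w_kx$, with a size bound that does not depend on $x$ or $k$. Its probability thus changes by at most $d^{-A}$ when $(\mathbf w,\sigma)$ is replaced by $(\mathbf w',\sigma')$.

In the new model, condition instead on all components other than $\mathcal X_k$. The observation is then an affine image of $\mathcal G+(w_k/\sigma')\mathcal X_k$. By (S.5),
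$$w_k/\sigma'\le c^{-1}d^{-\epsilon/4}\lambda\le d^{-\delta'}\lambda.$$
Lemma S.1.5 bounds the probability of the event by $d^{-A}$. A union bound over $k$ gives $2Kd^{-A}$ in the original model, and $A$ is arbitrary. This proves both theorems. ■

## S.2 Proofs of Lemmas S.1.2–S.1.5

The tests below evaluate inner products and polynomials from $d$ binary digits on each side of the point. A polynomial of constant degree with $\|q\|_2\le1$ has $d^{O(1)}$ normalized Hermite coefficients, each bounded by one, and these can be stored in the circuit to $d$ digits. All such evaluations have polynomial size. On the inputs we consider, their error is $d^{-\omega(1)}$ with overwhelming probability. A test constructed for only some values of $d$ is taken to reject for the others.

### S.2.1 Proof of Lemma S.1.2

Let $\Gamma$ be the group in the definition of transitivity.

**Stage 1:** We prove (H1). If it fails, there are $j\ge1$ and $\delta>0$ such that $\lambda^j\|\psi_j[\mathcal X]\|_2\ge d^{2\delta}$ for infinitely many $d$. The polynomial $q=\psi_j[\mathcal X]/\|\psi_j[\mathcal X]\|_2$ is $\Gamma$-invariant. Hence, for every $x$ in the orbit,
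$$\mathbb Eq(\mathcal G+\lambda x)=\mathbb Eq(\mathcal G+\lambda\mathcal X)=\lambda^j\|\psi_j[\mathcal X]\|_2\ge d^{2\delta}.$$
Accept when the computed value of $|q|$ exceeds $d^\delta$. By Lemma S.4.3, this test accepts $\mathcal G$ with probability $d^{-\omega(1)}$. By the same lemma applied to $q(\cdot+\lambda x)$, it accepts $\mathcal G+\lambda x$ with probability $1-o(1)$, uniformly in $x$. This contradicts hardness.

**Stage 2:** We prove (H2) with $m_0=(2A+A_0+3)/(2\delta)$. Suppose that it fails for some $m\ge m_0$. Then for infinitely many $d$ there are an efficient test $f$ and a weight $w\le d^{-\delta}\lambda$ such that
$$\Delta:=\mathbb Ef^{>m}(\mathcal G+w\mathcal X)\quad\text{satisfies}\quad|\Delta|>d^{-A}.$$
The measure $P[w\mathcal X]-P_m[w\mathcal X]$ is $\Gamma$-invariant. Composing $f$ with a random element of $\Gamma$, we may therefore assume that $f$ is invariant. Then $\mathbb Ef^{>m}(\mathcal G+wx)=\Delta$ for every $x$ in the orbit.

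Put $\rho=w/\lambda\le d^{-\delta}$ and $O_\rho\phi(y)=\mathbb E\phi(\rho y+\sqrt{1-\rho^2}\,\mathcal G')$. This operator multiplies the $j$-th Hermite space by $\rho^j$. Define
$$g=O_\rho f^{>m}=O_\rho f-O_\rho f^{\le m},\qquad t=d^{-A-1}.$$
Since $\|g\|_2\le\rho^{m}$, Markov's inequality gives

$$\mathbb P(|g(\mathcal G)|>t)\le\rho^{2m}/t^2\le d^{-A_0-1}. \tag{S.6}$$

Now fix $x$ in the orbit and let $f_x=f(\cdot+wx)$. Because $\rho\lambda=w$, we have $O_\rho f(y+\lambda x)=O_\rho f_x(y)$. It follows that
$$g(y+\lambda x)=q_x(y)+r_x(y),\qquad r_x=O_\rho\big((f_x)^{>m}\big),$$
where $q_x$ is a polynomial of degree at most $m$. As $0\le f_x\le1$, the function $r_x$ also obeys (S.6), and it has mean zero. Therefore
$$\mathbb Eq_x(\mathcal G)=\mathbb Eg(\mathcal G+\lambda x)=\mathbb Ef^{>m}(\mathcal G+wx)=\Delta .$$
So $\|q_x\|_2>d^{-A}$, and Lemma S.4.3 gives $\mathbb P(|q_x(\mathcal G)|\le4t)=O(d^{-1/m})$. Thus $|g(\mathcal G+\lambda x)|\ge3t$ with probability $1-o(1)$, uniformly in $x$.

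Finally, $g$ can be computed efficiently to within $t$, with overwhelming probability. To compute $O_\rho f(y)$, average $\lceil d^{2A+3}\rceil$ runs of the test on independent copies of $\rho y+\sqrt{1-\rho^2}\,\mathcal G'$. By Hoeffding's inequality, the error exceeds $t/2$ with probability at most $2e^{-d/2}$. The other term, $O_\rho f^{\le m}$, is a polynomial of constant degree and norm at most one.

Accept when the computed value of $|g|$ exceeds $2t$. This test accepts $\mathcal G$ with probability at most $d^{-A_0}$ and accepts $\mathcal G+\lambda\mathcal X$ with probability $1-o(1)$, a contradiction. ■

### S.2.2 Proof of Lemma S.1.3

If $\beta<1/2$, put $\kappa=s$. Otherwise put $\kappa=\lfloor d^{1/2-\delta_0}\rfloor$, where $\delta_0>0$ is an arbitrarily small constant. Let $J_1,\dots,J_p$ be independent uniform $\kappa$-subsets of $\{1,\dots,d\}$, and set
$$\mathcal X_0=\kappa^{-p/2}\,\mathbf 1_{J_1}\circ\cdots\circ\mathbf 1_{J_p},\qquad\lambda_0=\kappa^{p/2}/\log d .$$
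By the observation after Definition S.1.1, it suffices to show that $\mathcal X$ is $\lambda_0$-hidden.

**Stage 1:** We show that detection of $\mathcal X_0$ is hard at level $\lambda_0$, with $A_0=p+2$. Suppose instead that, along a subsequence, a polynomial-size test has $\mathbb Ef(\mathcal G)\le d^{-p-2}$ and $\mathbb Ef(\mathcal G+\lambda_0\mathcal X_0)\to1$.

Let $\mu=1/\log d$, and let $\phi_\mu$ be the density of $N(\mu,1)$. Some convex combination $g_1$ of $\min\{\phi_\mu,2\phi_0\}$ and $2\phi_0$ has integral one. Then $g_0=2\phi_0-g_1$ is also a density, and
$$\int|g_1-\phi_\mu|\le2\int_{\{\phi_\mu>2\phi_0\}}\phi_\mu=e^{-\Omega(\log^2d)} .$$

Take a hypergraph on $pd$ vertices that may contain a planted clique of size $p\kappa$. Permute its vertices at random and split them into $p$ parts of size $d$. For each $p$-tuple with one vertex in each part, draw a tensor entry from $g_1$ if the hyperedge is present, and from $g_0$ otherwise. Apply $f$ to this tensor. Repeat the experiment $d^{p+1}$ times with fresh randomness, and accept if any run accepts.

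Without a clique, each tensor has law $\gamma$, so we accept with probability at most $1/d$.

With a clique, call a split balanced if each part contains exactly $\kappa$ clique vertices. The probability of the counts $(k_1,\dots,k_p)$ is proportional to $\prod_i\binom d{k_i}$, which is largest at equal counts by log-concavity. There are at most $d^p$ possible count vectors. Hence some run is balanced with probability at least $1-e^{-d}$. In the first balanced run, the clique meets the parts in independent uniform $\kappa$-sets. The tensor is then within $o(1)$ of $\mathcal G+\lambda_0\mathcal X_0$ in total variation, so we accept with probability $1-o(1)$.

Now fix all the randomness, including both candidate values of each entry, without increasing the sum of the error probabilities. Each entry becomes an affine function of a hyperedge indicator. By Lemma S.4.2, the whole procedure is a polynomial-size Boolean circuit, contrary to Assumption 3.1.

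The vector $\mathcal X_0$ is transitive under permutations within each mode. By Lemma S.1.2, it is $\lambda_0$-hidden.

**Stage 2:** We express $\mathcal X$ as a random linear image of $\mathcal X_0$. Define a random $d\times d$ matrix $\mathbf U$ as follows.

- For fixed sparsity, $\mathbf U=\operatorname{diag}(\xi_1,\dots,\xi_d)$.
- For Poisson sparsity, the entries are independent. Each is $\sqrt{\kappa/s}$ times a sum of $\mathrm{Poisson}(s/(\kappa d))$ copies of $\xi$.
- For dense factors, the entries are independent $N(0,1/d)$ variables.

In each case $\mathbf U\mathbf 1_{J_1}/\sqrt\kappa$ has the law of $\mathbf a$. Thus $\mathcal X$ has the law of $\mathbf V\mathcal X_0$, where $\mathbf V$ is the Kronecker product of $p$ independent copies of $\mathbf U$.

The squared norm of each row and column of $\mathbf U$ has bounded moments of every fixed order. This is clear in the first case. In the other two, it follows by expanding the power and using $\mathbb EU_{ik}^{2l}\le C_l/d$. So the largest of these squared norms, $v$, satisfies $\mathbb Ev^j\le d^{o(1)}$ for each fixed $j$. Given their absolute values, the entries have independent uniform signs. Lemma S.4.4(a) then gives $\mathbb E\|\mathbf U\|^{2j}\le C_j(\log d)^j\,\mathbb Ev^j$. Consequently,

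$$\mathbb E\|\mathbf V\|^j\le d^{o(1)}\quad\text{for each fixed }j. \tag{S.7}$$

**Stage 3:** We transfer (H1) and (H2) to $\mathcal X$. The first follows from (S.7) and the inequality $\|\mathbb E\mathcal X^{\otimes j}\|\le\mathbb E\|\mathbf V\|^j\,\|\mathbb E\mathcal X_0^{\otimes j}\|$.

For (H2), let $w\le d^{-\delta}\lambda_0$ and condition on $\mathbf V$. Suppose first that $\mathbf W=d^{-\delta/2}\mathbf V$ has norm at most one. The random affine map
$$y\mapsto\mathbf Wy+(\mathbf I-\mathbf W\mathbf W^\top)^{1/2}\mathcal G'$$
sends $P[\mathcal Z]$ to $P[\mathbf W\mathcal Z]$. By the Fourier formula in (S.2), it also sends $P_m[\mathcal Z]$ to $P_m[\mathbf W\mathcal Z]$. Take $\mathcal Z=d^{\delta/2}w\mathcal X_0$, and apply (H2) for $\mathcal X_0$ with parameters $\delta/2$ and $A+1$. For all large constants $m$, this gives
$$\|P[w\mathbf V\mathcal X_0]-P_m[w\mathbf V\mathcal X_0]\|_{(C)}\le d^{-A-1}.$$

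The remaining event $\|\mathbf V\|>d^{\delta/2}$ has probability $d^{-\omega(1)}$ by (S.7). On it, the left side is at most $1+\sum_{j\le m}(w\|\mathbf V\|)^j$. By the Cauchy–Schwarz inequality, this event contributes $d^{-\omega(1)}$ to the average over $\mathbf V$. This proves (H2). ■

### S.2.3 Proof of Lemma S.1.4

Put $\rho=d^{-\delta/2}$. Choose $m\ge3$ so large that $\rho^m\le d^{-A-1}$ and that (H2) holds with parameters $\delta/2$ and $A+1$.

By rescaling, we may assume that $\sigma^2=m+1$. Splitting the noise into $m+1$ independent parts, we write the two laws as
$$P[\mathcal Z_0]*\cdots*P[\mathcal Z_m]\quad\text{and}\quad P[\mathcal Z_0']*\cdots*P[\mathcal Z_m'].$$
Here $\mathcal Z_0=0$ and $\mathcal Z_0'=\tau\mathcal G'$, while $\mathcal Z_i=v_i\mathcal X_i$ and $\mathcal Z_i'=v_i'\mathcal X_i$ for $i\ge1$.

We claim that each of these $2m+2$ vectors $\mathcal Z$ satisfies

$$\|\nu_j[\mathcal Z]\|_1\le\rho^j\quad(0\le j\le m),\qquad\|P[\mathcal Z]-P_m[\mathcal Z]\|_{(C)}\le d^{-A-1}. \tag{S.8}$$

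This is trivial for $\mathcal Z_0$. For $i\ge1$ the weights are at most $\sqrt{m+1}\,d^{-\delta}\lambda$, so it follows from (H1), (S.2) and (H2).

It remains to treat $\mathcal Z_0'$. The function $\psi_j[\mathcal G']$ vanishes for odd $j$, and
$$\|\psi_{2i}[\mathcal G']\|_2^2=\frac{\mathbb E\langle\mathcal G',\mathcal G''\rangle^{2i}}{(2i)!}=\prod_{l=0}^{i-1}\frac{N+2l}{2+2l}\le N^i .$$
Moreover, $N\tau^2\le m(m+1)d^{-2\delta}\lambda^2$, so (S.3) gives $\tau N^{1/4}\le\rho$. Hence $\|\psi_j[\mathcal Z_0']\|_2\le\rho^j$ for every $j$. Since $\tau<1$, the density of $P[\mathcal Z_0']$ with respect to $\gamma$ lies in $L^2(\gamma)$, and its Hermite components are the $\psi_j[\mathcal Z_0']$. Summing over $j>m$ proves (S.8).

By (S.8), each $P_m[\mathcal Z]$ has total variation norm at most two. We replace the factors $P$ by $P_m$ one at a time. By (S.1), this changes each convolution by at most $(m+1)2^md^{-A-1}$ in $\|\cdot\|_{(C)}$.

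Expand the first truncated convolution into terms $\nu_{j_0}[\mathcal Z_0]*\cdots*\nu_{j_m}[\mathcal Z_m]$. The terms with $\sum_ij_i>m$ have total norm at most $(m+1)^{m+1}\rho^{m+1}$. For $j\le m$, (S.2) and the multinomial theorem show that the terms with $\sum_ij_i=j$ add up to a measure with Fourier transform
$$e^{-(m+1)\|u\|^2/2}\;\frac{\mathbb E\big(\mathrm i\langle u,\sum_i\mathcal Z_i\rangle\big)^j}{j!}.$$
The same statements hold for the primed vectors.

Finally, $\sum_i\mathcal Z_i$ and $\sum_i\mathcal Z_i'$ have the same cumulants up to order $m$. Both have mean zero and covariance $N^{-1}\sum_iv_i^2\,\mathbf I$. For $3\le j\le m$, both have as $j$-th cumulant that of $\mathcal X$ multiplied by $\sum_iv_i^j$. Their moments up to order $m$ therefore agree, and the terms of total degree at most $m$ cancel. The remaining error is $O(d^{-A-1})\le d^{-A}$. ■

### S.2.4 Proof of Lemma S.1.5

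Put $v=d^{-\delta}\lambda$ and $\bar w=\sqrt{w^2+v^2}\le d^{-\delta/2}\lambda$. Given an input $\mathcal Y$, form
$$\mathcal Y_1=(w\mathcal Y+v\mathcal G')/\bar w,\qquad\mathcal Y_2=(v\mathcal Y-w\mathcal G')/\bar w .$$
Let $f$ be the test that accepts when the computed value of $|\langle\widehat{\mathcal X}(\mathcal Y_1),\mathcal Y_2\rangle|$ exceeds $d^\delta/2$.

If $\mathcal Y=\mathcal G$, then $\mathcal Y_1$ and $\mathcal Y_2$ are independent standard Gaussian vectors. Hence $\|f\|_2^2\le\mathbb Ef(\mathcal G)=d^{-\omega(1)}$.

If $\mathcal Y=\mathcal G+\bar w\mathcal X$, then $\mathcal Y_1=\mathcal G_1+w\mathcal X$ and $\mathcal Y_2=\mathcal G_2+v\mathcal X$, where $\mathcal G_1,\mathcal G_2$ are standard Gaussian and $\mathcal G_1,\mathcal G_2,\mathcal X$ are independent. On the event in the lemma, $v|\langle\widehat{\mathcal X},\mathcal X\rangle|>d^\delta$. The probability of that event is therefore at most $\int f\,dP[\bar w\mathcal X]+d^{-\omega(1)}$. By (H2) and (H1), for a large constant $m$,
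$$\int f\,dP[\bar w\mathcal X]\le d^{-A-1}+\|f\|_2\sum_{j\le m}\|\psi_j[\bar w\mathcal X]\|_2\le d^{-A-1}+d^{-\omega(1)} .$$
This proves the lemma. ■

## S.3 Proof of Proposition 3.8

Write $\mathcal X_k=\mathbf a_k\circ\mathbf b_k\circ\mathbf c_k$, $\mathcal T=\sum_kw_k\mathcal X_k$ and $\mathcal E=\mathcal T-\mathcal X_1$. In this section $\lesssim$ hides powers of $\log d$.

With overwhelming probability, $\|\sigma\mathcal G\|\le2d^{-3/2}$, and every factor satisfies
$$\|\mathbf a\|\le2,\qquad\|\mathbf a\|_0\le2s,\qquad\|\mathbf a\|_\infty\le s^{-1/2}\log^2d .$$
We replace by zero any factor that violates these bounds. This changes the model with negligible probability. The coordinates remain exchangeable with independent uniform signs, and $\mathbb E\mathbf a\mathbf a^\top\preceq\mathbf I/d$.

**Part (b).** Fix unit vectors $\mathbf u,\mathbf v,\mathbf z$, and let $Z=z_1z_2z_3$, where $z_1=\langle\mathbf a,\mathbf u\rangle$, $z_2=\langle\mathbf b,\mathbf v\rangle$ and $z_3=\langle\mathbf c,\mathbf z\rangle$. Since $|z_i|\le2$, we have $|Z|\le z_1^2+z_2^2+z_3^2$.

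Given the $|a_i|$, the variable $z_1$ is a Rademacher sum. Its variance $V=\sum_ia_i^2u_i^2$ satisfies $V\le(\log^4d)/s$ and $\mathbb EV\le1/d$. Comparing even moments with those of a Gaussian gives $\mathbb Ez_1^2e^{t_0z_1^2}\le3/d$, where $t_0=s/(4\log^4d)$. As $Z$ is symmetric,
$$\mathbb Ee^{tZ}\le1+\tfrac12t^2\,\mathbb EZ^2e^{|tZ|}\le\exp(14t^2/d^3)\qquad(|t|\le t_0).$$
Chernoff's bound now gives
$$|\langle\mathcal E,\mathbf u\circ\mathbf v\circ\mathbf z\rangle|\le C\big(\sqrt{xR/d^3}+xd^{-\epsilon}/t_0\big)$$
with probability at least $1-2e^{-x}$.

Take a $1/6$-net of the unit sphere on each support of size at most $2s$. There are $e^{O(s\log d)}$ triples of net points, and the supremum over $2s$-sparse unit vectors is at most twice the maximum over these triples. The supremum is therefore $\lesssim\sqrt{sR/d^3}+d^{-\epsilon}$, which is $o(1)$. Comparing the maximizer with $\mathcal X_1/\|\mathcal X_1\|$ proves (b).

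**Part (a), $\beta<1/2$.** Each entry of $\mathcal E$ is a sum of independent centered terms of size $\lesssim d^{-\epsilon}s^{-3/2}$. Its variance is at most $R/d^3\le d^{-\epsilon}s^{-3}$. By Bernstein's inequality, with overwhelming probability all entries of $\widehat{\mathcal T}-\mathcal X_1$ are at most $t=d^{-\epsilon/3}s^{-3/2}$ in absolute value.

Keep the entries of $\widehat{\mathcal T}$ that exceed $t$ in absolute value. The result is supported on the at most $8s^3$ nonzero entries of $\mathcal X_1$, and it errs by at most $2t$ on each. It is thus within $o(1)$ of $\mathcal X_1$, and we normalize it.

**Part (a), $\beta\ge1/2$.** Now $R\le d^{3/2-\epsilon}$. For tensors $\mathcal P,\mathcal Q$, define the $d^2\times d^2$ matrix $\Phi(\mathcal P,\mathcal Q)=\sum_i\mathcal P_{i,:,:}\otimes\mathcal Q_{i,:,:}$. Then
$$\Phi(\mathcal X_j,\mathcal X_k)=\langle\mathbf a_j,\mathbf a_k\rangle(\mathbf b_j\otimes\mathbf b_k)(\mathbf c_j\otimes\mathbf c_k)^\top .$$
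Let $\Pi$ be the projection that sets the coordinates $(i,i)$ to zero. We claim that, in spectral norm and in probability,

$$\Pi\,\Phi(\widehat{\mathcal T},\widehat{\mathcal T})\,\Pi=(\mathbf b_1\otimes\mathbf b_1)(\mathbf c_1\otimes\mathbf c_1)^\top+o(1). \tag{S.9}$$

The noise contributes $o(1)$, because $\|\Phi(\mathcal P,\mathcal Q)\|\le\|\mathcal P\|\|\mathcal Q\|$ and $\mathbb E\|\mathcal T\|^2\le1+R$. The term $j=k=1$ gives the main term, because $\|\mathbf a_1\|\to1$ and $\|\mathbf b_1\|_\infty,\|\mathbf c_1\|_\infty\to0$.

The terms $w_k^2\,\Pi\Phi(\mathcal X_k,\mathcal X_k)\Pi$ with $k\ge2$ are independent and centered, with norms $O(d^{-2\epsilon})$. By sign symmetry and exchangeability, the second moment matrix of $\Pi(\mathbf b\otimes\mathbf b)$ has norm $O(d^{-2})$. Lemma S.4.4(b) shows that their sum has norm $\lesssim d^{-2\epsilon}+\sqrt R/d$.

For the terms $j\ne k$, Lemma S.4.4(c) lets us replace $\mathcal X_k$ by an independent copy $\mathcal X_k'$. The sum becomes
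$$\sum_jw_j(\mathbf b_j\mathbf c_j^\top)\otimes\mathbf H_j,\qquad\mathbf H_j=\sum_{k\ne j}w_k\langle\mathbf a_j,\mathbf a_k'\rangle\,\mathbf b_k'\mathbf c_k'^\top .$$
The following bounds hold with overwhelming probability. In this regime the original factors have independent coordinates, so Bernstein's inequality gives $|\langle\mathbf a_j,\mathbf a_k'\rangle|\lesssim d^{-1/2}+1/s\lesssim d^{-1/2}$. Given these inner products, Lemma S.4.4(b) gives $\|\mathbf H_j\|\lesssim B$, where $B=d^{-1/2}(1+\sqrt{R/d})$. Given all the $\mathbf H_j$, the same lemma applied to the pairs $(\mathbf b_j,\mathbf c_j)$ shows that the whole sum has norm
$$\lesssim B\big(1+\sqrt{R/d}\big)\lesssim d^{-1/2}+R/d^{3/2}.$$
This proves (S.9).

The leading singular vectors in (S.9), reshaped as matrices, are within $o(1)$ of $\pm\mathbf b_1\mathbf b_1^\top$ and $\pm\mathbf c_1\mathbf c_1^\top$. Their own leading singular vectors estimate $\mathbf b_1$ and $\mathbf c_1$ up to sign. Permuting the modes gives $\mathbf a_1$ in the same way. ■

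## S.4 Auxiliary Lemmas

**Lemma S.4.1.** For each $m\ge3$ there is $c_m>0$ such that every $x\in\prod_{i\le m}[4^{1-i}/2,4^{1-i}]$ admits $x'\in[0,2]^m$ satisfying (2.2).

**Proof.** Let $q(z)=\prod_i(z-x_i)$. The intervals $[x_i-4^{-m},x_i+4^{-m}]$ are disjoint and lie in $[0,2]$. At the two ends of each interval, $q$ has opposite signs and modulus at least $4^{-m^2}$.

By Newton's identities, the coefficients of $q$ are polynomials in the first $m$ power sums of $x$. Lower the second power sum by $c_m$ and keep the others. For small $c_m$, uniformly in $x$, the resulting monic polynomial differs from $q$ by less than $4^{-m^2}$ on $[0,2]$. It therefore has a root $x_i'$ in each interval, and these roots have the prescribed power sums. ■

**Lemma S.4.2.** For every real affine function $\alpha$, the functions $\lfloor\alpha(z)\rfloor\bmod2$ and $\mathbb 1\{\alpha(z)<0\}$ on $\{0,1\}^n$ have Boolean circuits of size $n^{O(1)}$, uniformly in $\alpha$.

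**Proof.** The second function is a case of the first, after scaling $\alpha$ so that $|\alpha|<1$ on the cube. For the first, reduce the coefficients of $\alpha$ modulo two. Then $q(z)=\lfloor\alpha(z)\rfloor$ lies in $[0,2n+2]$.

Consider the pairs $(\alpha',t)$, with $\alpha'$ affine and $t\ge0$, such that $q(z)\le\alpha'(z)\le q(z)+1-t$ for all $z$. They form a bounded polytope that contains a point with $t>0$, and hence a vertex with $t>0$. By Cramer's rule, this vertex has rational coordinates with $O(n\log n)$ bits. It satisfies $\lfloor\alpha'(z)\rfloor=q(z)$, so integer arithmetic computes $q$. ■

**Lemma S.4.3.** (Carbery and Wright, 2001; Janson, 1997, Chapter 5) If $q$ is a nonzero polynomial of degree at most $m$, then for an absolute constant $C$, all $t>0$ and all $r\ge2$,
$$\mathbb P(|q(\mathcal G)|\le t\|q\|_2)\le Cmt^{1/m},\qquad(\mathbb E|q(\mathcal G)|^r)^{1/r}\le(r-1)^{m/2}\|q\|_2 .$$

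**Lemma S.4.4.** (Tropp, 2012; de la Peña and Montgomery-Smith, 1995) Let $\mathbf Z_k$ be independent centered $n\times n$ matrices, and put $v=\max\{\|\sum_k\mathbb E\mathbf Z_k\mathbf Z_k^\top\|,\|\sum_k\mathbb E\mathbf Z_k^\top\mathbf Z_k\|\}$.

(a) If each $\mathbf Z_k$ is a fixed matrix times a uniform sign, then $\mathbb P(\|\sum_k\mathbf Z_k\|\ge t)\le2ne^{-t^2/(2v)}$.

(b) If $\|\mathbf Z_k\|\le B$ for all $k$, then $\mathbb P(\|\sum_k\mathbf Z_k\|\ge t)\le2ne^{-t^2/(2v+2Bt/3)}$.

(c) Let $(X_k)$ be independent random elements, $(X_k')$ an independent copy, and $F_{jk}$ matrix-valued functions. For an absolute constant $C$,
$$\mathbb P\Big(\Big\|\sum_{j\ne k}F_{jk}(X_j,X_k)\Big\|\ge t\Big)\le C\,\mathbb P\Big(\Big\|\sum_{j\ne k}F_{jk}(X_j,X_k')\Big\|\ge t/C\Big).$$

## References

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*.

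Bresler, G. and Harbuzova, A. (2026). Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8.

Choo, D. and d'Orsi, T. (2021). The complexity of sparse tensor PCA. arXiv:2106.06308.

de la Peña, V. H. and Montgomery-Smith, S. J. (1995). Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Annals of Probability* 23.

Ge, R. and Ma, T. (2015). Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms. *APPROX/RANDOM*.

Hirahara, S. and Shimizu, N. (2024). Planted clique conjectures are equivalent. *STOC*.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Jha, A. V., Mazzali, D. and Xu, J. (2026). Tensor decomposition beyond the spectral threshold. arXiv:2612.07768.

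Kunisky, D., Wein, A. S. and Bandeira, A. S. (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Luo, Y. and Zhang, A. R. (2022). Tensor clustering with planted structures: statistical optimality and computational limits. *Annals of Statistics* 50.

Ma, T., Shi, J. and Steurer, D. (2016). Polynomial-time tensor decompositions with sum-of-squares. *FOCS*.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Annals of Statistics* 43.

Nagda, A. and Raghavendra, P. (2025). On optimal distinguishers for planted clique. arXiv:2505.01990.

Sun, W. W., Lu, J., Liu, H. and Cheng, G. (2017). Provable sparse tensor decomposition. *Journal of the Royal Statistical Society, Series B* 79. arXiv:1502.01425.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

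Wein, A. S. (2023). Average-case complexity of tensor decomposition for low-degree polynomials. *STOC*. arXiv:2211.05274.

Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. *IEEE Transactions on Information Theory* 64.
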